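# The Exact Minimax Regret of Online Learning under User-Specified Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Online Convex Optimization in which each provider of data specifies the randomisers it is willing to use. A specification can be local differential privacy at any level, a separate level for each dimension, or no privacy at all. We determine the minimax expected regret as the horizon grows, including its leading constant. The result holds for every convex body of competitors and, under a growth condition, for competitor-dependent bounds on the whole space. The constant is the value of a convex program, which the privacy demands enter through a single function of a matrix. It is attained by a regularized leader that announces its inverse Hessian and asks each provider for an unbiased subgradient with a small second moment in that metric. This learner is never told a provider's specification. The matching lower bound holds for learners that are told, and that choose arbitrary randomisers interactively. We derive closed forms for dimension-specific privacy and for privacy of the whole subgradient.

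## 1 Introduction

Providers of data differ in what they want to protect. One asks for local differential privacy of a whole record, another cares about a few attributes, and a third is willing to share everything. Van der Hoeven (2019) showed that an online learner can accommodate all of them. In round $t$ the learner predicts $w_t\in\mathbb R^d$, and the provider returns its subgradient $g_t$ plus symmetric noise of its own choosing. From these noisy subgradients $\tilde g_t$ the learner obtains, against every competitor $u$,

$$\mathbb E[\mathcal R_T(u)]=O\Big(1+\|u\|\sqrt{\textstyle\sum_{t}\mathbb E\|\tilde g_t\|^2\,\ln(2+\|u\|T)}\Big).\tag{1}$$

This bound takes the noise as given, so it does not say what the privacy demands themselves cost. A provider could meet the same demand with noise that is not additive, with a biased message, or with an answer to a question that the learner has chosen from earlier answers. To make the best use of the providers, we need the smallest regret over all of these options.

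We find this regret exactly, to leading order in $T$. For a positive definite matrix $H$, let $c(H)$ be the smallest worst-case value of $\mathbb E[\tilde g^\top H\tilde g]$ that a provider can offer with an unbiased message, averaged over the population of providers. We prove that the minimax regret against a convex body $W$ is $(\Lambda+o(1))\sqrt T$, where

$$\Lambda=\inf\Big\{\max_{w\in W}U(1,w)\;:\;U(0,\cdot)\ge0,\ \ \nabla^2U\prec0,\ \ \partial_sU\ge\tfrac12\,c\big((-\nabla^2U)^{-1}\big)\Big\}.\tag{2}$$

The infimum is over smooth functions $U(s,w)$ on $[0,1]\times W$.

**Contributions** Theorem 1 proves (2) and its extension to bounds that depend on the competitor. Theorem 2 removes the constraint on the competitor. Together they show that potential functions with unbiased noise, the method behind (1), lose nothing once the shape of the noise follows the curvature of the potential. Biased messages, more elaborate interaction, and disclosure of individual privacy demands cannot improve the leading constant.

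We then evaluate the formula in two cases. For dimension-specific privacy we obtain an exact Gaussian expression. For privacy of the whole subgradient we show, up to universal constants, that the regret is governed by the $\ell_{2/3}$ quasi-norm of the competitor. For large horizons this answers a question of Acharya et al. (2021) about interaction in the $\ell_1$ geometry.

Our results are asymptotic in $T$, with the dimension and the population fixed. In contrast to (1), we assume that providers are drawn independently from a population whose average cost $c$ is known.

**Related work** Song et al. (2015) study learning with several known noise levels. Jun and Orabona (2019) and van der Hoeven (2019) treat unconstrained domains. Minimax rates for locally private optimization are known up to constant or logarithmic factors for $\ell_p$ geometries (Duchi et al., 2014; Acharya et al., 2021) and for label privacy (Chua et al., 2026). Optimal noise shapes for mean estimation are studied by Edmonds et al. (2020), Asi et al. (2022), and Nikolov and Tang (2024).

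Without privacy, Srebro et al. (2011) show that Mirror Descent is nearly optimal in general geometries. Exact constants go back to Cover (1965) and have been obtained from differential equations (Drenska and Kohn, 2020; Zhang et al., 2022). The closest results in form are the limit theorems of De Meyer (2010) and Gensbittel (2013) for repeated games with incomplete information. In these works the opponent's actions are observed. Here the learner chooses a constrained channel through which to observe them.

Optimizing the observation scheme against the stability term of a regularizer is the exploration-by-optimisation idea of Lattimore and Szepesvári (2020); see also Lattimore and György (2021). General complexity measures for interactive private learning (Chen and Rakhlin, 2025) give rates but not leading constants.

Our lower bound adapts the trading schedule of the insider in Kyle (1985). It also uses the van Trees argument (Gill and Levit, 1995; for local privacy, Barnes et al., 2020), the duality of optimal design (Kiefer, 1974), and smoothing of value functions in the manner of Krylov (1997).

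**Outline** Section 2 defines the problem. Section 3 gives the algorithm and the main theorem, with the lower bound in section 3.1 and unconstrained competitors in section 3.2. Section 4 contains the two examples and section 5 concludes. Longer proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $F^\star$ for the Fenchel conjugate, and $Z$ for a standard normal variable. A convex body is a compact convex set with nonempty interior. For a function $U(s,w)$, the Hessian $\nabla^2U$ is taken in $w$. The index $i$ refers to coordinates and $j$ to types of provider.

### 2.1 User-Specified Privacy

Subgradients lie in a finite set $\mathcal X=-\mathcal X$ that spans $\mathbb R^d$. We return to convex sets of subgradients below. A *randomiser* is a Markov kernel $Q$ from $\mathcal X$ to a message space. We call it *unbiased* if its message $\tilde g$ lies in a bounded subset of $\mathbb R^d$ and $\mathbb E[\tilde g\mid x]=x$ for all $x\in\mathcal X$.

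**Definition 1.** *A specification is a set $\mathcal Q$ of randomisers that contains an unbiased one and is closed under mixtures, post-processing, and replacing the input $x$ by $-x$.*

The main examples are the following.

* *$\epsilon$-local differential privacy:* $Q(S\mid x)\le e^\epsilon Q(S\mid x')$ for all $x,x'$ and all events $S$.
* *Dimension-specific privacy* on $\mathcal X=\{-1,1\}^d$, with levels $\tau\in(0,\infty]^d$: $Q(S\mid x)\le e^{\tau_i}Q(S\mid x')$ whenever $x$ and $x'$ differ only in coordinate $i$. The level $\tau_i=\infty$ imposes no constraint. The local Laplace randomiser of van der Hoeven (2019) gives this guarantee.

The definition also covers approximate privacy, Rényi privacy, and the absence of privacy.

There are finitely many types of provider. Type $j$ has probability $q_j$ and specification $\mathcal Q_j$. For $H\succ0$ define the *cost*

$$c_j(H)=\inf_{Q\in\mathcal Q_j\text{ unbiased}}\ \max_{x\in\mathcal X}\ \mathbb E[\tilde g^\top H\tilde g\mid x],\qquad c(H)=\sum_jq_jc_j(H).\tag{3}$$

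These functions are positive, finite, monotone and positively homogeneous. They are therefore continuous on the positive definite cone.

### 2.2 Online Convex Optimization with Private Subgradients

Each round $t=1,\dots,T$ has three steps.

1. The learner predicts $w_t\in\mathbb R^d$.
2. A type $j_t\sim q$ is drawn independently. The adversary, knowing the past, $w_t$ and $j_t$, chooses $g_t\in\mathcal X$.
3. The learner is told $j_t$, chooses any $Q_t\in\mathcal Q_{j_t}$, and receives a message from $Q_t(\cdot\mid g_t)$.

A provider's data may thus depend on its privacy demands. Step 3 is generous to the learner, which strengthens the lower bound. Our algorithm does not use $j_t$.

The regret is $\mathcal R_T(u)=\sum_t\langle g_t,w_t-u\rangle$. It bounds the regret for convex losses with subgradients $g_t$, with equality for linear losses. For a function $B$ on a set $W$ of competitors, let

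$$\mathcal V_T(B)=\inf_{\text{learner}}\ \sup_{u\in W,\ \text{adversary}}\ \Big\{\frac{\mathbb E[\mathcal R_T(u)]}{\sqrt T}-B(u)\Big\}.$$

For $B=0$ this is the minimax regret divided by $\sqrt T$. In general it is the least constant that must be added to $B$ to obtain an attainable bound.

In the two main examples, subgradients in $\operatorname{conv}\mathcal X$ give the same value. The provider first rounds its subgradient to $\mathcal X$ at random and without bias, coordinate by coordinate in the second example. This preserves the privacy guarantee and the expected regret.

### 2.3 Potential Functions

Let $W$ be a convex body and let $B:W\to\mathbb R$ be continuous.

**Definition 2.** *A function $U$, smooth on a neighbourhood of $[0,1]\times W$, is feasible if $U(0,\cdot)\ge-B$ on $W$ and, on $[0,1]\times W$,*

$$\nabla^2U\prec0,\qquad\partial_sU\ge\tfrac12\,c\big((-\nabla^2U)^{-1}\big).\tag{4}$$

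*We set $\Lambda(B)=\inf_{U\text{ feasible}}\max_{w\in W}U(1,w)$.*

The variable $s$ is the fraction of rounds that remain. The value $\Lambda(B)$ is finite, because $\frac12(s\,c(I)-\|w\|^2)$ plus a constant is feasible, and every feasible $U$ is at least $-B$. When the cost matters we write $\Lambda_c$. Multiplying $U$ by $\kappa>0$ shows that

$$\Lambda_{\kappa^2c}(B)=\kappa\,\Lambda_c(B/\kappa).\tag{5}$$

## 3 The Optimal Private Potential Function

**Theorem 1.** *For every population of specifications, every convex body $W$ and every continuous $B:W\to\mathbb R$,*

$$\lim_{T\to\infty}\mathcal V_T(B)=\Lambda(B).$$

*Algorithm 1 approaches this limit arbitrarily closely, with predictions in $W$ and without observing the types.*

---
**Algorithm 1** Regularized Leader with Curvature Requests

**Require:** horizon $T$, a feasible $U$, and a tolerance $\delta>0$. Set $\theta_0=0$ and $s_t=1-t/T$.

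For $t=1,\dots,T$:

1. Play $w_t=\arg\max_{w\in W}\{\langle\theta_{t-1},w\rangle+U(s_t,w)\}$.
2. Announce $H_t=(-\nabla^2U(s_t,w_t))^{-1}$.
3. The provider sends $\tilde g_t$, using an unbiased randomiser from its own specification that attains $c_{j_t}(H_t)$ within $\delta$.
4. Set $\theta_t=\theta_{t-1}-\tilde g_t/\sqrt T$.
---

The matrices $H_t$ range over a compact subset of the positive definite cone. By continuity of $c_j$, finitely many randomisers per type suffice in step 3. We fix such a finite list, so that $\|\tilde g_t\|$ is bounded independently of $T$.

**Lemma 1.** *Suppose the feedback to Algorithm 1 satisfies $\|\tilde g_t\|\le L$, has mean $g_t$ given the past and $g_t$, and satisfies $\mathbb E[\tilde g_t^\top H_t\tilde g_t\mid\text{past}]\le c(H_t)+\delta$. Then for all $u\in W$,*

$$\mathbb E[\mathcal R_T(u)]\le\sqrt T\Big(B(u)+\max_WU(1,\cdot)+\frac\delta2\Big)+C,$$

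*where $C$ depends only on $U$, $W$ and $L$.*

The proof is in Appendix A.1. Since $j_t$ is independent of the past, step 3 meets these conditions. Hence $\limsup_T\mathcal V_T(B)\le\Lambda(B)$.

### 3.1 An Adversary That Knows the Competitor

The cost $c$ is defined through unbiased messages, but the lower bound must cover all messages. The next lemma connects the two. It finds a statistic that is correlated with the subgradient and about which no permitted message says much.

**Lemma 2.** *Let $0<a_j<c_j(I)$. There are a symmetric distribution $P_j$ with full support on $\mathcal X$ and an odd function $\phi_j:\mathcal X\to\mathbb R^d$ such that, for $X\sim P_j$:*

1. *the matrix $\Sigma_j=\mathbb E[X\phi_j(X)^\top]$ is symmetric and positive definite, with trace $a_j$;*
2. *for every $Q\in\mathcal Q_j$ and $Y\sim Q(\cdot\mid X)$, we have $\mathbb E\big\|\mathbb E[\phi_j(X)\mid Y]\big\|^2\le a_j$.*

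The adversary uses $\phi_j$ to tilt the subgradients in favour of a secret competitor. It starts gently and increases the tilt as the learner's uncertainty shrinks. We record the outcome as follows.

**Definition 3.** *A move is a pair $(\nu,\alpha)$, with $\nu$ a finitely supported distribution of mean zero on $\mathbb R^d$ and $\alpha\in\mathbb R$, that has the following property. For every large $n$ there is a randomised adversary which draws $\xi\sim\nu$ before the first round and, against every learner, achieves*

$$\mathbb E\sum_{t=1}^n\langle g_t,w_t-\xi\rangle\ge\alpha\sqrt n.$$

**Lemma 3.** *For every $A\succ0$,*

$$\sup_{(\nu,\alpha)\text{ a move}}\Big\{\alpha-\tfrac12\,\mathbb E_{\xi\sim\nu}[\xi^\top A\xi]\Big\}=\tfrac12\,c(A^{-1}).$$

Lemmas 2 and 3 are proved in Appendix A.2. The left-hand side is a supremum of affine functions of $A$. Hence $A\mapsto c(A^{-1})$ is convex, and Definition 2 is a convex program.

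Next we chain moves together. A *plan* from $(s,w)\in[0,1]\times W$ is a finite tree built from three operations.

* *Stop,* and receive $-B(w)$.
* *Split:* draw $w'$ from a finitely supported distribution on $W$ with mean $w$, and continue from $(s,w')$.
* *Move:* choose $h\in(0,s]$ and a move $(\nu,\alpha)$ with $w+\sqrt h\operatorname{supp}\nu\subseteq W$. Receive $h\alpha$, draw $\xi\sim\nu$, and continue from $(s-h,w+\sqrt h\,\xi)$.

Let $V(s,w)$ be the supremum of the expected payoff over plans from $(s,w)$, and let $m=\sup_{w\in W}V(1,w)$.

**Lemma 4.** $\liminf_T\mathcal V_T(B)\ge m$.

**Lemma 5.** $\Lambda(B)\le m$.

Both are proved in Appendix A.3. Lemma 4 executes a plan against the learner. Lemma 5 smooths the adversary's value function $V$ into a feasible potential for the learner.

*Proof of Theorem 1.* By Lemmas 5, 4 and 1,

$$\Lambda(B)\le m\le\liminf_T\mathcal V_T(B)\le\limsup_T\mathcal V_T(B)\le\Lambda(B).\qquad\square$$

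If every type asks for local differential privacy, each at its own level, Theorem 1 also holds when the subgradients range over any symmetric convex body $\mathcal G$, with the maximum in (3) taken over $\mathcal G$. To see this, choose $\mathcal X$ with $\operatorname{conv}\mathcal X\subseteq\mathcal G\subseteq\kappa\operatorname{conv}\mathcal X$. By rounding, both $\mathcal V_T$ and $c$ for $\mathcal G$ lie between their values for $\mathcal X$ and for $\kappa\mathcal X$. By (5), the two limits differ by $O(\kappa-1)$.

A regularizer that does not change with time loses at most a factor of two.

**Corollary 1.** *Let*

$$\Gamma^2=\inf_R\ \big(\max_WR-\min_WR\big)\cdot\max_Wc\big((\nabla^2R)^{-1}\big),$$

*where $R$ ranges over smooth functions with positive definite Hessian near $W$. Then $\Gamma/\sqrt2\le\Lambda(0)\le\sqrt2\,\Gamma$.*

*Proof.* Given $R$, let $K=\max_Wc((\nabla^2R)^{-1})$. The function $U=\lambda(\max_WR-R)+sK/(2\lambda)$ is feasible for every $\lambda>0$. Optimizing $\lambda$ gives the upper bound.

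Conversely, let $U$ be feasible and put $M=\max_WU(1,\cdot)$. Since $U$ increases in $s$, we have $0\le U\le M$. The function $R=-\int_0^1U\,ds$ therefore has range at most $M$. Convexity of $A\mapsto c(A^{-1})$ and (4) give $c((\nabla^2R)^{-1})\le2\int_0^1\partial_sU\,ds\le2M$. Thus $\Gamma^2\le2M^2$. $\square$

### 3.2 Unconstrained Competitors

For $B:\mathbb R^d\to\mathbb R$, let $B_D$ be its restriction to the ball of radius $D$, and define $\Lambda(B)=\sup_D\Lambda(B_D)$.

**Theorem 2.** *Let $B:\mathbb R^d\to\mathbb R$ be continuous, with $B(u)/(\|u\|\sqrt{\ln\|u\|})\to\infty$ as $\|u\|\to\infty$. Then $\lim_T\mathcal V_T(B)=\Lambda(B)<\infty$. The limit is approached by learners that do not observe the types.*

The proof, in Appendix A.4, is a black-box reduction. We give a small share of the feedback to a standard unconstrained algorithm and add its prediction to that of Algorithm 1, as in Cutkosky (2019).

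## 4 Motivating Examples

We take $\mathcal X=\{-1,1\}^d$, which covers subgradients with coordinates bounded by one. This is the setting of the coordinate-wise algorithm of van der Hoeven (2019). Both theorems in this section are proved in Appendix B.

In the first example each provider chooses a privacy level $\tau_i$ for each dimension. Put $\sigma_i^2=\mathbb E[\coth^2(\tau_i/2)]$, where the expectation is over the population.

**Theorem 3.** *Let $B(u)=\sum_iB_i(u_i)$ with each $B_i$ convex and continuous. Suppose that either all $B_i$ are defined on nondegenerate compact intervals, or all are defined on $\mathbb R$ and satisfy the growth condition of Theorem 2. Under dimension-specific privacy,*

$$\lim_{T\to\infty}\mathcal V_T(B)=\sum_{i=1}^d\mathbb E\big[B_i^\star(\sigma_iZ)\big].$$

So the bound $\sqrt T(B(u)+o(1))$ is attainable exactly when this sum is nonpositive. For instance, the minimax regret over the box $|u_i|\le D_i$ is

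$$(1+o(1))\sqrt{2T/\pi}\ \sum_iD_i\sigma_i.$$

In the second example each provider asks for $\epsilon$-local differential privacy of the whole subgradient, with its own $\epsilon\in(0,1]$. Put $v=\mathbb E[\epsilon^{-2}]$ and $\|u\|_{2/3}=(\sum_i|u_i|^{2/3})^{3/2}$.

**Theorem 4.** *Let $W$ be any convex body that is invariant under sign changes of the coordinates. Then*

$$\frac15\sqrt v\,\max_{u\in W}\|u\|_{2/3}\ \le\ \lim_{T\to\infty}\mathcal V_T(0)\ \le\ 10\sqrt v\,\max_{u\in W}\|u\|_{2/3}.$$

For the $\ell_1$ ball and a common level $\epsilon$, the minimax regret is therefore of order $\sqrt{dT}/\epsilon$. Splitting $\epsilon$ over the dimensions, as the local Laplace randomiser does, gives a bound of order at least $d\sqrt T/\epsilon$.

Acharya et al. (2021, Remark 3) note that Duchi et al. (2014) prove a lower bound with dependence $\sqrt{d\ln d}$ in this geometry when the randomisers are fixed in advance. They ask whether adaptively chosen randomisers can do better. Theorem 4 and averaging of the predictions show that they can, for large $T$. The regularizer in our proof is a weighted and smoothed relative of the one that removes a logarithm for multi-armed bandits (Audibert and Bubeck, 2009).

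## 5 Conclusions

The leading term of the minimax regret depends on the providers' privacy demands only through the average cost $c$. An optimal learner needs to send just a prediction and a matrix, and each provider can decide for itself how to answer.

We have not bounded the horizon at which the limit is reached, nor given an efficient method to solve the convex program in high dimension. Also, as in van der Hoeven (2019), specifications are not announced but are not formally protected, since a message may carry information about them.

## A Details from Section 3

### A.1 Regret Analysis of Algorithm 1

*Proof of Lemma 1.* Define $F_t(\theta)=\max_{w\in W}\{\langle\theta,w\rangle+U(s_t,w)\}$. Fix a round $t$, and put

$$y=-\tilde g_t/\sqrt T,\qquad\Psi(w)=\langle\theta_{t-1},w\rangle+U(s_t,w).$$

Let $w_t+\Delta$ maximize $\Psi+\langle y,\cdot\rangle$ over $W$. By compactness $U$ is uniformly strongly concave in $w$, so $\|\Delta\|=O(T^{-1/2})$. Optimality of $w_t$ gives $\langle\nabla\Psi(w_t),\Delta\rangle\le0$. By Taylor's theorem,

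$$\begin{aligned}F_t(\theta_t)&\le\Psi(w_t)+\langle y,w_t\rangle+\langle y,\Delta\rangle-\tfrac12\Delta^\top H_t^{-1}\Delta+O(T^{-3/2})\\&\le\Psi(w_t)+\langle y,w_t\rangle+\tfrac12y^\top H_ty+O(T^{-3/2}).\end{aligned}$$

Expanding in $s$ and using (4) gives

$$\Psi(w_t)\le F_{t-1}(\theta_{t-1})-\frac{c(H_t)}{2T}+O(T^{-2}).$$

The conditional expectation of $\frac12y^\top H_ty$ is at most $(c(H_t)+\delta)/(2T)$. Summing over $t$,

$$\mathbb E[F_T(\theta_T)]\le F_0(0)-\frac1{\sqrt T}\,\mathbb E\sum_t\langle\tilde g_t,w_t\rangle+\frac\delta2+O(T^{-1/2}).$$

Here $F_0(0)=\max_WU(1,\cdot)$ and $F_T(\theta_T)\ge\langle\theta_T,u\rangle-B(u)$. Rearranging, and replacing $\tilde g_t$ by its conditional mean $g_t$, proves the lemma. $\square$

### A.2 Construction of Moves

*Proof of Lemma 2.* We drop the index $j$ and write $\gamma=c_j(I)$. Let $\mathcal Q_b$ consist of the members of $\mathcal Q$ whose messages lie in a bounded subset of $\mathbb R^d$. For $Q\in\mathcal Q_b$ put

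$$m_Q(x)=\mathbb E[Y\mid x],\qquad v_Q(x)=\mathbb E[\|Y\|^2\mid x].$$

For functions $\lambda,\mu:\mathcal X\to\mathbb R^d$, write $[\lambda,\mu]=\sum_x\langle\lambda(x),\mu(x)\rangle$.

The set $\{m_Q:Q\in\mathcal Q_b\}$ is convex and closed under scalar multiplication, so it is a linear space. On this space,

$$f(\mu)=\inf\{\max_xv_Q(x):Q\in\mathcal Q_b,\ m_Q=\mu\}$$

is finite, convex and homogeneous of degree two, and $f(\mathrm{id})=\gamma$. Let $2\lambda$ be a subgradient of $f$ at $\mathrm{id}$. Homogeneity gives $[\lambda,\mathrm{id}]=\gamma$. Hence $\max_xv_Q(x)\ge2[\lambda,m_Q]-\gamma$ for every $Q\in\mathcal Q_b$.

The vectors $(v_Q(x)-2[\lambda,m_Q]+\gamma)_{x\in\mathcal X}$ thus form a convex set that misses the open negative orthant. Separating the two sets gives a probability vector $P_0$ with

$$2[\lambda,m_Q]-\sum_xP_0(x)v_Q(x)\le\gamma\qquad\text{for all }Q\in\mathcal Q_b.\tag{6}$$

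Apply (6) also to the randomiser that negates both the input and the output of $Q$, and average the two inequalities. This lets us assume that $P_0$ is symmetric and $\lambda$ is odd, without changing $[\lambda,\mathrm{id}]$.

Let $\rho=\sqrt{a/\gamma}<1$. Let $P$ be the mixture of $P_0$ and the uniform distribution with weights $\rho$ and $1-\rho$, and set $\phi=\rho\lambda/P$. For $X\sim P$ we get

$$\mathbb E\langle\phi(X),X\rangle=\rho\gamma,\qquad2\,\mathbb E\langle\phi(X),Y\rangle-\mathbb E\|Y\|^2\le\rho\gamma\quad(Q\in\mathcal Q_b).$$

Given any $Q\in\mathcal Q$, post-process its message into the bounded vector $\mathbb E[\phi(X)\mid Y]$. The second relation then says that $\mathbb E\|\mathbb E[\phi(X)\mid Y]\|^2\le\rho\gamma$.

Three adjustments finish the proof.

1. By the polar decomposition, multiply $\phi$ by an orthogonal matrix so that $\mathbb E[X\phi(X)^\top]$ is symmetric and positive semidefinite. Its trace is then at least $\rho\gamma$, and the bound on conditional expectations is unchanged.
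2. Add a small positive multiple of $x$ to $\phi(x)$. The matrix becomes positive definite because $\mathbb E[XX^\top]\succ0$. The bound still holds with $\gamma$ in place of $\rho\gamma$.
3. Multiply $\phi$ by the factor that makes the trace equal to $\rho^2\gamma=a$. This factor is at most $\rho$, so the bound becomes at most $\rho^2\gamma=a$. $\square$

*Proof of Lemma 3.* The change of variables $w\mapsto A^{1/2}w$, $x\mapsto A^{-1/2}x$ reduces the claim to $A=I$.

For the inequality "$\le$", let the learner start at $w_1=0$ and update $w_{t+1}=w_t-\tilde g_t/\sqrt n$. Telescoping $\|w_t-\xi\|^2$ gives

$$\sum_t\langle\tilde g_t,w_t-\xi\rangle\le\frac{\sqrt n}2\|\xi\|^2+\frac1{2\sqrt n}\sum_t\|\tilde g_t\|^2.$$

Using nearly optimal unbiased randomisers and taking expectations shows that every move has $\alpha\le\frac12\mathbb E\|\xi\|^2+\frac12c(I)$.

For the inequality "$\ge$", apply Lemma 2 to each type. Put $\Sigma=\sum_jq_j\Sigma_j$ and $a=\sum_jq_ja_j=\operatorname{tr}\Sigma$. Fix $\delta>0$.

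*The secret.* Choose a smooth, even, compactly supported density $p$ such that $z\sim p$ satisfies

$$\mathbb E\|z\|^2\le(1+\delta)a,\qquad\mathbb E\|\Sigma\nabla\ln p(z)\|^2\le(1+\delta)a.\tag{7}$$

Both expectations equal $a$ for $N(0,\Sigma)$. It therefore suffices to multiply that density by the square of a wide smooth cutoff and normalize. Let $K$ be a closed ball containing the support of $p$, and let $\hat w_t$ be the projection of $w_t$ onto $K$.

*The adversary.* Draw $z\sim p$ before the first round. For a provider of type $j$ in round $t$, choose $g_t=x$ with probability

$$P_j(x)\Big(1+k_t\big\langle\Sigma^{-1}\phi_j(x),\hat w_t-z\big\rangle\Big),\qquad k_t=\frac{\sqrt n}{(1+\delta)n-t}.\tag{8}$$

Since $k_t\le1/(\delta\sqrt n)$, the factor in brackets is at least $1/(1+\delta)$ for large $n$. The probabilities sum to one because $\phi_j$ is odd and $P_j$ is symmetric.

The type is drawn after $w_t$ is chosen. So, given $z$, the past and $w_t$, the mean of $g_t$ is $\sum_jq_jk_t\Sigma_j\Sigma^{-1}(\hat w_t-z)=k_t(\hat w_t-z)$. As $\langle\hat w_t-z,w_t-\hat w_t\rangle\ge0$, it follows that

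$$\mathbb E\langle g_t,w_t-z\rangle\ge k_t\,\mathbb E\|\hat w_t-z\|^2.\tag{9}$$

*What the learner can know.* Let the transcript consist of the learner's randomness, the types and the messages. As reference law, take its distribution when each $g_r$ is drawn from $P_{j_r}$. Under this law, let $\psi_r$ be the conditional expectation of $\phi_{j_r}(g_r)$ given the transcript up to and including round $r$. Given the transcript just before the $r$th message, $\psi_r$ has mean zero under the reference law. By Lemma 2 its second moment is at most $a_{j_r}$.

By (8), the likelihood ratio of the transcript before round $t$ is

$$\mathcal L_t(z)=\prod_{r<t}e_r(z),\qquad e_r(z)=1+k_r\langle\Sigma^{-1}\psi_r,\hat w_r-z\rangle\ge\frac1{1+\delta}.$$

Define

$$S_t=\Sigma\nabla_z\ln\big(p(z)\mathcal L_t(z)\big)=\Sigma\nabla\ln p(z)-\sum_{r<t}\frac{k_r\psi_r}{e_r(z)}.$$

Under the true law given $z$, the $r$th message has conditional density $e_r(z)$ with respect to the reference law. The terms of the sum are therefore martingale differences. After averaging over the type, the $r$th term has second moment at most $(1+\delta)k_r^2a$. With (7),

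$$\mathbb E\|S_t\|^2\le(1+\delta)\,a\Big(1+\sum_{r<t}k_r^2\Big).$$

For a fixed transcript, $\hat w_t$ does not depend on $z$. Integration by parts in $z$ thus gives $\mathbb E\langle\hat w_t-z,S_t\rangle=\operatorname{tr}\Sigma=a$. By Cauchy–Schwarz,

$$\mathbb E\|\hat w_t-z\|^2\ge\frac a{(1+\delta)\big(1+\sum_{r<t}k_r^2\big)}.\tag{10}$$

*The gain.* Comparing the sum with an integral, and using $\sqrt n\,k_t\ge1/(1+\delta)$,

$$1+\sum_{r<t}k_r^2\le\sqrt n\,k_t+\frac\delta{1+\delta}\le(1+\delta)\sqrt n\,k_t.$$

By (9) and (10), each round contributes at least $a/((1+\delta)^2\sqrt n)$. Hence

$$\mathbb E\sum_{t=1}^n\langle g_t,w_t-z\rangle\ge\frac{a\sqrt n}{(1+\delta)^2}.$$

*Finite support.* Partition $K$ into finitely many cells of diameter at most $\eta$, and let $\xi$ be the conditional mean of $z$ given its cell. Then $\mathbb E\xi=0$, $\|\xi-z\|\le\eta$ and $\mathbb E\|\xi\|^2\le(1+\delta)a$. The conditional mean of $g_t$ has norm at most $k_t\operatorname{diam}K$. Replacing $z$ by $\xi$ in the last display therefore costs at most $\sqrt n\,\eta\operatorname{diam}(K)/\delta$.

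For small $\eta$, the law of $\xi$ together with $\alpha=a/(1+\delta)^2-\delta$ is a move. Letting $\delta\to0$ and $a_j\to c_j(I)$ shows that the supremum is at least $\frac12c(I)$. $\square$

### A.3 From Plans to Potentials

*Proof of Lemma 4.* Fix a plan from some $(1,w)$. Before the game, the adversary samples a path through the plan. It uses a fresh random seed at each node, which at a move includes $\xi$. The competitor $u$ is the last point of the path. Conditional on the seeds, this is a fixed competitor and an admissible adversary. So $\mathcal V_T(B)$ is at least the infimum over learners of $\mathbb E[\mathcal R_T(u)/\sqrt T-B(u)]$, with the expectation also over the seeds.

Each move of duration $h$ on the path is assigned the next $\lfloor hT\rfloor$ rounds. If the move starts at $\bar w$, the adversary runs the strategy of Definition 3 against the predictions $(w_t-\bar w)/\sqrt h$. In any rounds left over at the end, $g_t$ is uniform on $\mathcal X$ and contributes zero in expectation.

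Condition on reaching a given move and on everything before its block. The later steps of the plan have mean zero and do not affect the play in this block. We may therefore replace $u$ by $\bar w+\sqrt h\,\xi$ in the block's expected regret, which becomes

$$\sqrt h\ \mathbb E\sum_{t\in\text{block}}\Big\langle g_t,\frac{w_t-\bar w}{\sqrt h}-\xi\Big\rangle\ \ge\ \alpha\sqrt{h\lfloor hT\rfloor}.$$

The tree is finite, so this holds at all its moves once $T$ is large, uniformly over learners. Summing over blocks and dividing by $\sqrt T$, we recover the expected payoff of the plan in the limit. $\square$

The following observation lets us ignore the boundary of $[0,1]\times W$.

**Lemma 6.** *Let $M\in\mathbb R$. Suppose that for every compact $E\subset(0,1)\times\operatorname{int}W$ and every $\delta>0$ there is a function $\bar U$, smooth near $E$, that satisfies (4) and $-B-\delta\le\bar U\le M$ on $E$. Then $\Lambda(B)\le M$.*

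*Proof.* Fix $w_0\in\operatorname{int}W$ and $\rho\in(0,1)$, and let

$$\iota(s,w)=\big(\tfrac12+\rho(s-\tfrac12),\ w_0+\rho(w-w_0)\big).$$

Take $E=\iota([0,1]\times W)$ and $\delta=1-\rho$, and set $U=\rho^{-3/2}\,\bar U\circ\iota$. The time derivative is multiplied by $\rho^{-1/2}$ and the Hessian by $\rho^{1/2}$, so $U$ satisfies (4). Also $U\le\rho^{-3/2}M$. Uniform continuity of $B$ gives $U(0,\cdot)\ge-B-o(1)$ as $\rho\to1$. Adding this $o(1)$ to $U$ makes it feasible. $\square$

*Proof of Lemma 5.* We may assume $m<\infty$. A plan remains valid when more time is available, so $V$ is nondecreasing in $s$. Stopping shows $V\ge-B$, and hence $-B\le V\le m$. Splitting shows that $V$ is concave in $w$. In particular $V$ is bounded, and it is jointly measurable on $[0,1]\times\operatorname{int}W$. Starting with a move gives

$$V(s+h,w)\ge h\alpha+\mathbb E\,V(s,w+\sqrt h\,\xi)\tag{11}$$

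whenever all the arguments lie in $[0,1]\times W$.

Fix $E$ and $\delta$ as in Lemma 6. Convolve $V$ in $(s,w)$ with a smooth probability density supported in a ball of radius $\eta$, subtract $\eta\|w\|^2$, and call the result $\bar U$. For small $\eta$, the function $\bar U$ is smooth near $E$, and on $E$ it satisfies $\nabla^2\bar U\prec0$ and $-B-\delta\le\bar U\le m$.

Convolution and the addition of a concave function of $w$ both preserve (11). So for each move, $\bar U$ satisfies (11) on $E$ for all small $h$. Since $\mathbb E\xi=0$, dividing by $h$ and letting $h\to0$ yields

$$\partial_s\bar U\ge\alpha-\tfrac12\,\mathbb E\big[\xi^\top(-\nabla^2\bar U)\xi\big].$$

This holds at every point of $E$ for every move. Taking the supremum over moves and applying Lemma 3 gives (4). Lemma 6 completes the proof. $\square$

### A.4 Details from Section 3.2

We use the following result of McMahan and Orabona (2014). Given $T$, $L$ and $\delta>0$, there is an algorithm $\mathcal A$ whose regret on any linear losses of norm at most $L$ is, for every $u\in\mathbb R^d$, at most

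$$\sqrt T\Big(\delta+CL\|u\|\sqrt{\ln(2+L\|u\|/\delta)}\Big),\tag{12}$$

where $C$ is a universal constant.

*Proof of Theorem 2.* Since $\mathcal V_T(B)\ge\mathcal V_T(B_D)$, Theorem 1 gives $\liminf_T\mathcal V_T(B)\ge\Lambda(B)$. The same holds for $\beta B$ with any $\beta>0$.

Running $\mathcal A$ with one fixed unbiased randomiser per type shows, by (12) and the growth condition, that $\mathcal V_T(\beta B)$ is bounded above. So $\Lambda(\beta B)$ is finite. By the proof of Theorem 1 it is a supremum of payoffs of plans, each affine in $\beta$. It is therefore convex, and hence continuous, in $\beta>0$.

Fix $p\in(0,1)$ and $\delta>0$, and put $\kappa=(1-p)^{-1/2}$. Run Algorithm 1 on the ball of radius $D$, run $\mathcal A$ alongside it, and play the sum of their predictions. After $g_t$ has been chosen, toss an independent coin.

* With probability $p$, ask for the provider's fixed unbiased randomiser. Give $\tilde g_t/p$ to $\mathcal A$ and zero to Algorithm 1.
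* Otherwise, announce $H_t$. Give $\tilde g_t/(1-p)$ to Algorithm 1 and zero to $\mathcal A$.

Both algorithms receive unbiased feedback. The feedback of $\mathcal A$ is bounded by some $L$ that does not depend on $D$ or $T$. Algorithm 1 faces the cost $\kappa^2c$. By (5) and Lemma 1, it can be tuned so that for large $T$ its expected regret against any $\|u\|\le D$ is at most

$$\sqrt T\big(B(u)+\kappa\Lambda(B/\kappa)+\delta\big).$$

By the growth condition we can choose $D$ so that

$$B(0)+CL\|u\|\sqrt{\ln(2+L\|u\|/\delta)}\le B(u)\qquad\text{for }\|u\|>D.$$

The regret of the sum against $u_1+u_2$ equals the regret of Algorithm 1 against $u_1$ plus that of $\mathcal A$ against $u_2$. Use $(u_1,u_2)=(u,0)$ if $\|u\|\le D$, and $(0,u)$ otherwise. This gives

$$\limsup_T\mathcal V_T(B)\le\kappa\Lambda(B/\kappa)+2\delta.$$

Now let $\delta\to0$ and $p\to0$. $\square$

## B Details from Section 4

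*Proof of Theorem 3.* It suffices to treat compact intervals, since the other case follows from Theorem 2 and monotone convergence. Let $W$ be the product of the intervals.

*The cost.* Report each sign independently, truthfully with probability $e^{\tau_i}/(1+e^{\tau_i})$, and multiply it by $\coth(\tau_i/2)$. This randomiser is unbiased and meets the specification.

Conversely, take any unbiased randomiser in the specification and two inputs that differ only in coordinate $i$. Their message densities $f,f'$ with respect to their average law satisfy $|f-f'|\le2\tanh(\tau_i/2)$. The two means of $\tilde g_i$ differ by $2$. By Cauchy–Schwarz, $\mathbb E[\tilde g_i^2]\ge\coth^2(\tau_i/2)$ under the average law. Averaging over the cube and over the types, we conclude that $c(H)=\sum_i\sigma_i^2H_{ii}$ for diagonal $H$.

The function $A\mapsto c(A^{-1})$ is convex and invariant under conjugation by diagonal sign matrices. Averaging over these matrices gives, for every $A\succ0$,

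$$c(A^{-1})\ge\sum_i\sigma_i^2/A_{ii}.\tag{13}$$

*Upper bound.* Let $\Phi(s,\theta)=\sum_i\mathbb E\,B_i^\star(\theta_i+\sigma_i\sqrt s\,Z)$. For $s>0$ this function is smooth, its Hessian is diagonal and positive definite, and its gradient maps $\mathbb R^d$ onto $\operatorname{int}W$. The heat equation reads $\partial_s\Phi=\frac12c(\nabla^2\Phi)$.

Set $\bar U(s,w)=\min_\theta\{\Phi(s,\theta)-\langle\theta,w\rangle\}$. At the minimizer, $\partial_s\bar U=\partial_s\Phi$ and $(-\nabla^2\bar U)^{-1}=\nabla^2\Phi$, so (4) holds in the interior. Jensen's inequality gives $-B\le\bar U\le\Phi(1,0)$. By Lemma 6, $\Lambda(B)\le\Phi(1,0)$.

*Lower bound.* Let $X_t$, $t\in[0,1]$, be a Brownian motion with independent coordinates of variance $\sigma_i^2t$. Let $M_t$ be the conditional expectation of $\nabla B^\star(X_1)$ given the path up to time $t$. This martingale stays in $W$. As $B$ is separable, it has a representation $dM_{t,i}=h_{t,i}\,dX_{t,i}$.

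Take any feasible $U$, and write $A=-\nabla^2U(1-t,M_t)$. By Itô's formula, (4) and (13), the drift of $U(1-t,M_t)$ is at most

$$-\frac12\sum_i\sigma_i^2\Big(\frac1{A_{ii}}+A_{ii}h_{t,i}^2\Big)\le-\sum_i\sigma_i^2h_{t,i}.$$

Since $\mathbb E\int_0^1\sum_i\sigma_i^2h_{t,i}\,dt=\mathbb E\langle M_1,X_1\rangle$, we obtain

$$U(1,M_0)\ge\mathbb E\big[\langle M_1,X_1\rangle-B(M_1)\big]=\mathbb E\,B^\star(X_1)=\Phi(1,0).\qquad\square$$

*Proof of Theorem 4.* By Theorem 1 it suffices to bound $\Lambda(0)$.

*The cost.* Let $H$ be diagonal. Sample a coordinate $i$ with probability $p_i\propto\sqrt{H_{ii}}$ and apply randomised response at level $\epsilon$ to it. Send the result multiplied by $\coth(\epsilon/2)/p_i$ in coordinate $i$, and zero elsewhere. This is unbiased and $\epsilon$-locally private. Since $\coth^2(\epsilon/2)\le4.7/\epsilon^2$ for $\epsilon\le1$,

$$c(H)\le4.7\,v\Big(\sum_i\sqrt{H_{ii}}\Big)^2\qquad\text{for diagonal }H.\tag{14}$$

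For a lower bound we use the Hammersley–Chapman–Robbins argument, as Nikolov and Tang (2024) do. Take an unbiased $\epsilon$-locally private randomiser. Let $\bar Q$ be its message law under a uniform input, and put $\Sigma=\mathbb E_{\bar Q}[\tilde g\tilde g^\top]$. The law $\bar Q$ has mean zero. The density $f_x$ of $Q(\cdot\mid x)$ with respect to $\bar Q$ satisfies $(f_x-1)^2\le(e^\epsilon-1)^2\le3\epsilon^2$.

As $x=\mathbb E_{\bar Q}[(f_x-1)\tilde g]$, Cauchy–Schwarz gives $xx^\top\preceq3\epsilon^2\Sigma$ for every $x$. Hence $\Sigma$ is invertible and $x^\top\Sigma^{-1}x\le3\epsilon^2$. Averaging over $x$ gives $\operatorname{tr}\Sigma^{-1}\le3\epsilon^2$.

For any $A\succ0$, we have $(\operatorname{tr}A^{-1/2})^2\le\operatorname{tr}(A^{-1}\Sigma)\operatorname{tr}\Sigma^{-1}$ by Cauchy–Schwarz, and $(A^{-1/2})_{ii}\ge(A_{ii})^{-1/2}$ by Jensen's inequality. Therefore

$$c(A^{-1})\ge\frac v3\Big(\sum_i(A_{ii})^{-1/2}\Big)^2.\tag{15}$$

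*Lower bound.* Fix $u\in W$. Let $M_{t,i}$ be $u_i$ times a standard Brownian motion stopped at $\pm1$, independently over $i$. Then $M_t\in W$, by convexity and invariance under sign changes. Let $J_t$ be the set of coordinates that have not stopped by time $t$. Doob's inequality gives $\Pr(i\in J_t)\ge1-t$.

Take a feasible $U$ and write $A=-\nabla^2U(1-t,M_t)$. By (4) and (15), the drift of $-U(1-t,M_t)$ is at least

$$\frac v6\Big(\sum_{i\in J_t}(A_{ii})^{-1/2}\Big)^2+\frac12\sum_{i\in J_t}u_i^2A_{ii}\ \ge\ \sqrt{\frac v3}\,\Big(\sum_{i\in J_t}|u_i|^{2/3}\Big)^{3/2},$$

where we used the arithmetic–geometric mean inequality and then Hölder's inequality. By Jensen's inequality, the right-hand side has expectation at least $\sqrt{v/3}\,(1-t)^{3/2}\|u\|_{2/3}$. Integrating over $t\in[0,1]$ and using $U(0,\cdot)\ge0$,

$$U(1,0)\ge\frac2{5\sqrt3}\sqrt v\,\|u\|_{2/3}\ge\frac15\sqrt v\,\|u\|_{2/3}.$$

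*Upper bound.* Rescale $W$ so that $\max_W\|u\|_{2/3}=1$, and let $u$ be a maximizer with nonnegative coordinates. All its coordinates are positive, because $y^{2/3}$ has infinite slope at zero and $W$ contains a point with positive coordinates.

Put $b_i=u_i^{1/3}$, so that $\sum_ib_i^2=1$. First-order optimality of $u$ and invariance under sign changes give

$$\sum_i|w_i|/b_i\le1\qquad\text{for all }w\in W.\tag{16}$$

Define $R(w)=\sum_ir_i(w_i)$ by

$$r_i(0)=r_i'(0)=0,\qquad r_i''(y)=b_i^{1/2}\,(y^2+b_i^6)^{-3/4}.$$

Since $\int_0^\infty(1+y^2)^{-3/4}\,dy\le3$, we have $|r_i'|\le3/b_i$. By (16), $0\le R\le3$ on $W$.

The matrix $H=(\nabla^2R(w))^{-1}$ is diagonal. By Hölder's inequality and (16),

$$\sum_i\sqrt{H_{ii}}\le\sum_ib_i^{1/2}\Big(\frac{|w_i|}{b_i}+b_i^2\Big)^{3/4}\le\Big(\sum_ib_i^2\Big)^{1/4}\,2^{3/4}=2^{3/4}.$$

So (14) gives $c(H)\le14v$ on $W$. Corollary 1 now yields $\Lambda(0)\le\sqrt{2\cdot3\cdot14\,v}\le10\sqrt v$. $\square$
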